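\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcounter{claim}
\newenvironment{claim}
{\refstepcounter{claim}\begin{trivlist}\item[]{\bf Claim~\theclaim.}\space\itshape}
{\end{trivlist}}
\newenvironment{cpf}
{\begin{trivlist}\item[]{\em Proof of claim. }}
{\hfill$\diamond$\end{trivlist}}

\newcommand{\transp}{\mathsf T}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{The $k$-halfspace closure of a packing polytope\\ need not be polyhedral when $k\ge 3$}
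\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-halfspace closure of a rational polyhedron is the intersection of the integer hulls of its relaxations defined by $k$ rational inequalities. It is the version of the $k$-aggregation closure in which sign constraints are aggregated like all other constraints. Basu and Jiang proved that it is polyhedral for $k=2$. They conjectured that it is polyhedral for every $k$, and made the same conjecture for the closure given by all $k$-dimensional lattice projections. We disprove both conjectures for every $k\ge3$, even for packing polytopes. Thus these closures preserve polyhedrality exactly when $k\le2$.

For each fixed $k\ge32$ we also determine which sets occur as rational affine sections of these closures, over rational polytopes of all dimensions. They are exactly the bounded sets defined by recursively enumerable systems of rational linear inequalities. For such $k$, membership in the closure of a single packing polytope can be undecidable.
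\end{abstract}

\section{Introduction}
\label{sec:intro}

The \emph{integer hull} of a polyhedron $P\subseteq\R^n$ is the set $P_I=\conv(P\cap\Z^n)$. By a \emph{$k$-relaxation} of $P$ we mean a polyhedron $Q\supseteq P$ defined by at most $k$ rational inequalities. Every inequality valid for $Q_I$ is valid for $P_I$. Imposing all of them gives the \emph{$k$-halfspace closure} of Basu and Jiang~\cite{BJ},
$$
\cH_k(P):=\bigcap\{Q_I \mid Q\text{ is a $k$-relaxation of }P\}.
$$
The same authors consider the cuts obtained from the integer hulls of all $k$-dimensional lattice projections of $P$. We call the resulting set the \emph{$k$-projection closure}. It can be written as
$$
\cP_k(P):=\bigcap\{(P+W)_I \mid W\subseteq\R^n\text{ is a rational linear subspace},\ \codim W\le k\}.
$$
A $k$-relaxation with lineality space $W$ contains $P+W$, so $\cP_k(P)\subseteq\cH_k(P)$.

Let $P$ be rational. For $k=1$ both sets are the Chv\'atal--Gomory closure, which is a polyhedron by a theorem of Schrijver~\cite{Sch80}. Basu and Jiang proved that $\cH_2(P)=\cP_2(P)$ and that this set is a polyhedron. They conjectured that $\cH_k(P)$ and $\cP_k(P)$ are rational polyhedra for every $k$ \cite[Conjectures~1 and~3]{BJ}. Our main result refutes both conjectures for all remaining values of $k$.

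\begin{theorem}\label{th:main}
For every $k\ge3$ there is a rational polytope $P\subseteq\R^{k+2}$ such that no polyhedron $R$ satisfies $\cP_k(P)\subseteq R\subseteq\cH_k(P)$.
\end{theorem}

Together with \cite{Sch80,BJ}, this gives the exact threshold.

\begin{corollary}
Let $k\ge1$. The set $\cH_k(P)$ is a polyhedron for every rational polyhedron $P$ if and only if $k\le2$. The same holds for $\cP_k(P)$.
\end{corollary}

These closures are close relatives of the aggregation closures of Bodur et al.~\cite{BDDMP}. Let $\N=\{0,1,2,\dots\}$ and $[k]=\{1,\dots,k\}$. A polyhedron $P=\{x\in\R^n_+\mid Ax\le b\}$ with $A\in\R^{m\times n}_+$ and $b\in\R^m_+$ is called a \emph{packing polyhedron}, and its \emph{$k$-aggregation closure} is
$$
\A_k(P):=\bigcap_{\lambda^1,\dots,\lambda^k\in\R^m_+}\conv\{x\in\N^n\mid(\lambda^j)^\transp Ax\le(\lambda^j)^\transp b\ \ \forall j\in[k]\}.
$$
Del Pia, Gijswijt, Linderoth and Zhu~\cite{DGLZ} showed that $\A_k(P)$ is a polyhedron for every $k$, as a consequence of the fact that the downsets of $\N^n$ are well-quasi-ordered by inclusion. Independent and further results, which include the covering case, are in \cite{PPP,Zhu}.

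Each relaxation in the definition of $\A_k(P)$ retains all $n$ sign constraints. By Farkas' lemma, for rational $P$ we get $\cH_k(P)$ if the sign constraints are instead aggregated together with the rows of $Ax\le b$, using rational multipliers.\footnote{Restricting to rational multipliers does not change $\A_k(P)$. The points of $\N^n$ excluded by a relaxation form an up-closed set with finitely many minimal elements, and these stay excluded under a small perturbation of the multipliers. For $\cH_k$ we consider only rational inequalities, as in \cite{BJ}.} The theorem of \cite{DGLZ} does not survive this change. It fails even for matrices with positive entries, the case in which polyhedrality of $\A_k(P)$ was first established~\cite{BDDMP}.

\begin{theorem}\label{th:packing}
For every $k\ge3$ there is a rational packing polytope $P=\{x\in\R^n_+\mid Ax\le b\}$, for some $n$ and with all entries of $A$ positive, such that no polyhedron $R$ satisfies $\cP_k(P)\subseteq R\subseteq\cH_k(P)$.
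\end{theorem}

One may hope that the closures always have some other kind of finite description. For larger $k$ we show that the only restriction on their sections, apart from boundedness, is that the cuts can be listed. A system of linear inequalities with integer coefficients is \emph{recursively enumerable} if some algorithm, possibly running forever, prints exactly its inequalities.

\begin{theorem}\label{th:universal}
Let $k\ge32$ and $\nu\ge1$. For a set $C\subseteq\R^\nu$ the following are equivalent:
\begin{enumerate}[\upshape(i)]
\item $C$ is bounded and is the solution set of a recursively enumerable system of linear inequalities;
\item $C=\Phi^{-1}(\cH_k(P))$ for some $n$, some rational polytope $P\subseteq\R^n$, and some injective rational affine map $\Phi:\R^\nu\to\R^n$;
\item the statement in \textup{(ii)} holds with $\cP_k$ in place of $\cH_k$.
\end{enumerate}
When they hold, the same $P$ and $\Phi$ can be used in \textup{(ii)} and \textup{(iii)}, and $P$ can be taken to be a packing polytope.
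\end{theorem}

For example, the unit ball of any dimension and the interval $[0,\pi]$ are sections of $32$-halfspace closures of rational packing polytopes.

\begin{corollary}\label{cor:undecidable}
For every $k\ge32$ there is a rational packing polytope $P$ such that $\cH_k(P)$ is not semialgebraic and no algorithm decides whether a given rational point belongs to $\cH_k(P)$. The same holds for $\cP_k(P)$.
\end{corollary}

We have not optimized the constant $32$, and we do not know whether Theorem~\ref{th:universal} holds for $3\le k\le31$.

Our results mark a limit of the order-theoretic approach to closures developed in \cite{Ave,DGM17,DGM20,DGLZ}. The nearest positive result is due to Dash, G\"unl\"uk and Mor\'an~\cite{DGM20}. They prove, for rational $P$ and every $k$, the polyhedrality of the \emph{lattice closure} $\bigcap_W\conv(P\cap(\Z^n+W))$, where $W$ ranges over the rational subspaces of codimension at most $k$. The set $\cP_k(P)$ arises from this intersection by adding $W$ to each term. Basu and Jiang also point to Keller's thesis~\cite{Kel} for related operators.

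Three ingredients of our proofs have well-known ancestors. The cuts in Theorem~\ref{th:main} use different splits on the two sides of a first split, like the crooked cross cuts of \cite{DDG}. The passage to packing polytopes adapts the argument that lifts a Chv\'atal--Gomory cut from a face \cite{Sch80}; see \cite{CP} for a recent study of this property. Finally, Hilbert's tenth problem has been used in integer programming since Jeroslow's work on quadratic constraints~\cite{Jer}. In our setting the constraints are linear, and multiplication comes from the bound on the codimension of $W$.

Section~\ref{sec:prelim} collects notation and two lemmas on subspaces. We prove Theorem~\ref{th:main} in Section~\ref{sec:main} and Theorem~\ref{th:packing} in Section~\ref{sec:packing}. Section~\ref{sec:universal} contains the proofs of Theorem~\ref{th:universal} and Corollary~\ref{cor:undecidable}.

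\section{Preliminaries on relaxations and subspaces}
\label{sec:prelim}

We write $e^j$ for the unit vectors and $\one$ for the all-ones vector. A \emph{cube of side $\rho$} is a translate of $[0,\rho]^n$. All subspaces are linear. A subspace $W\subseteq\R^n$ \emph{avoids} a set $D\subseteq\R^n$ if $D\cap(\Z^n+W)=\emptyset$.

We call a $k$-relaxation $\{x\mid Tx\le d\}$ \emph{wide} if $Tv<0$ for some vector $v$. Let $\cH^+_k(P)$ be the intersection of the integer hulls of the wide $k$-relaxations of $P$. Then
$$
\cP_k(P)\subseteq\cH_k(P)\subseteq\cH_k^+(P).
$$
We will always bound $\cP_k(P)$ from the inside and $\cH_k^+(P)$ from the outside. Wideness is needed only for the passage to packing polytopes.

\begin{lemma}\label{lem:cylinder}
Let $P\subseteq\R^n$ be a rational polytope and let $W$ be a rational subspace. Then $(P+W)_I$ is a polyhedron that is invariant under translation by $W$ and contains $P\cap(\Z^n+W)$.
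\end{lemma}
\begin{proof}
The integer hull of a rational polyhedron is a polyhedron by Meyer's theorem~\cite{Mey}. If $x$ is an integer point of $P+W$, then so is every point of $x+(W\cap\Z^n)$, and the convex hull of these points is $x+W$. This proves the invariance. Every point of $P\cap(\Z^n+W)$ lies in such a set $x+W$.
\end{proof}

For $r\ge1$ and $z\in\R^r$ we put
$$
\zeta(z):=r-\sum_{j=1}^rz_j,\qquad
\Delta_r:=\Big\{z\in\R^r\ \Big|\ \zeta(z)\ge\tfrac12,\ \ z_j\ge\tfrac1{4r}\ \ \forall j\in[r]\Big\}.
$$
An integer vector $z$ with $\zeta(z)>0$ has a coordinate $z_j\le0$. So $\Delta_r$ contains no integer point, but no line avoids it. We use this in the following form.

\begin{lemma}\label{lem:block}
Let $\Gamma\subseteq\R^m$ be a cube of side $1$. If a subspace $W\subseteq\R^r\times\R^m$ avoids $\Delta_r\times\Gamma$, then $W\subseteq\{0\}\times\R^m$.
\end{lemma}
\begin{proof}
Otherwise $W$ contains a vector $(z,y)$ with $z_j=\frac14$ for some $j$. Adding an integer vector, we can move $y$ into $\Gamma$ and all other coordinates of $z$ into $[\frac1{4r},1+\frac1{4r}]$. The coordinates of $z$ then sum to at most $\frac14+(r-1)(1+\frac1{4r})<r-\frac12$, so $z\in\Delta_r$.
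\end{proof}

\section{The closures need not be polyhedral}
\label{sec:main}

We construct a polytope with a sequence of cuts that approach an inequality $h\le0$ on a hyperplane $s=0$. The $m$th cut has error of order $1/m$ on that hyperplane, and its coefficient of $s$ has order $m$. We then show that no cut does essentially better. The boundary of the closure is thereby trapped between two parabolas.

Fix $k\ge3$ and let $r=k-2$. We write the points of $\R^{k+2}$ as $x=(z,y,p,q,s)$, with $z\in\R^r$ and $y,p,q,s\in\R$, and we set
$$
h:=q+4y,\qquad \zeta:=\zeta(z).
$$
Let $P$ be the convex hull of the point $x^0:=(\one,0,0,0,1)$ and the four sets
\begin{align*}
S&:=\{(\one,0,0,0,0)\}\cup\{(\one-e^j,y,p,-4y,0)\mid j\in[r],\ y,p\in\{0,1\}\},\\
D_1&:=\Delta_r\times[1,2]\times[-1,0]^3,\\
D_2&:=\{\one-e^1\}\times\{\tfrac12\}\times[-1,0]^2\times\{0\},\\
D_3&:=\{(\one,y,\tfrac12,q,s)\mid 1\le y\le2,\ \ 0\le s\le1,\ \ -s\le q\le0\}.
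\end{align*}
The set $S$ consists of integer points, and its affine hull is the subspace $E:=\{x\mid h=s=0\}$. We have $h\ge1$ on $D_2$ and $h\ge3$ on $D_1\cup D_3$. Let $\bar x$ be the average of the points of $S$. We study the closures in the plane of points
$$
x(\eta,\sigma):=\bar x+(0,0,0,\eta,\sigma),
$$
at which $h=\eta$ and $s=\sigma$.

\begin{lemma}\label{lem:outer}
If $x(\eta,\sigma)\in\cH_k^+(P)$, then $\eta\le\frac1m+16m\sigma$ for every integer $m\ge1$.
\end{lemma}
\begin{proof}
Consider the integer linear forms $u:=p+mq$ and $w:=y-4ms$. For a positive integer $K$, let $Q$ be defined by the $k$ inequalities
\begin{align}
u&\le\zeta+\tfrac12,\label{q1}\\
w&\le4u+K\zeta,\label{q2}\\
u+8mw&\le1+4m+Kz_j\qquad\forall j\in[r].\label{q3}
\end{align}

\begin{claim}
For large $K$, the polyhedron $Q$ is a wide $k$-relaxation of $P$.
\end{claim}
\begin{cpf}
It suffices to check the inequalities at finitely many generators: $x^0$, the points of $S$, and the vertices of $D_1,D_2,D_3$. All of them satisfy $q\le0$ and $p\le\zeta+\frac12$, which gives \eqref{q1}. They also satisfy $\zeta\ge0$ and $z\ge0$. Hence, for large $K$, we need to check \eqref{q2} only where $\zeta=0$, and \eqref{q3} only where $z_j=0$.

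The generators with $\zeta=0$ are $(\one,0,0,0,0)$, $x^0$, and those in $D_3$. At the first two we have $w\le0=u$. On $D_3$ we have $w\le2-4ms\le2+4mq=4u$. The generators with $z_j=0$ lie in $S\cup D_2$. On $S$ we have $u+8mw=p+4my\le1+4m$. On $D_2$ we have $u\le0$ and $8mw=4m$. Thus $P\subseteq Q$.

The direction $(0,-5,-1,0,0)$ has $z=0$, $u=-1$ and $w=-5$. It shows that $Q$ is wide.
\end{cpf}

\begin{claim}
Every integer point of $Q$ satisfies $u+4mw\le\zeta$.
\end{claim}
\begin{cpf}
By \eqref{q1} and integrality, $u\le\zeta$. This settles the case $w\le0$. Suppose that $w\ge1$. By \eqref{q2} we have $1\le(4+K)\zeta$, so $\zeta\ge1$, and therefore $z_j\le0$ for some $j$. Now \eqref{q3} gives $u+4mw\le1+4m(1-w)\le1\le\zeta$.
\end{cpf}

Hence $p+mh-16m^2s\le\zeta$ is valid for $\cH_k^+(P)$. At $x(\eta,\sigma)$ we have $p\ge0$ and $\zeta\le1$, and the lemma follows.
\end{proof}

The next lemma controls all cuts at once.

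\begin{lemma}\label{lem:inner}
There is a constant $L\ge1$ such that $x(\eta,L\eta^2)\in\cP_k(P)$ whenever $0<\eta<\frac1{4L}$.
\end{lemma}
\begin{proof}
Let $\pi$ be the projection onto $E$ along the $q$-axis and the $s$-axis. For an affine function $f$ on $\R^{k+2}$, let $f_p$ denote its coefficient of $p$. Since the $p$-axis lies in $E$, this coefficient depends only on the restriction of $f$ to $E$. The average of $|f|$ over $S$ is a norm on the affine functions on $E$, and it equals $|f(\bar x)|$ if $f\le0$ on $S$. So there is a constant $L\ge1$ such that every affine $f$ with $f\le0$ on $S$ satisfies
\begin{equation}\label{eq:norm}
|f_p|\le L|f(\bar x)|,\qquad |f(\pi x)|\le L|f(\bar x)|\quad\forall x\in P.
\end{equation}

Let $0<\eta<\frac1{4L}$, and put $\sigma:=L\eta^2$ and $\theta:=2L\eta$. Note that $L\sigma<\frac12$ and $\theta<\frac12$. Suppose that $x(\eta,\sigma)\notin(P+W)_I$ for a rational subspace $W$ of codimension at most $k$, that is, of dimension at least $2$. The polyhedron $(P+W)_I$ contains $S$. By Lemma~\ref{lem:cylinder}, there is an affine function $f$, invariant under translation by $W$, with
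$$
f(x(\eta,\sigma))>0\qquad\text{and}\qquad f\le0\ \text{ on }P\cap(\Z^{k+2}+W).
$$
Write $f(x)=f(\pi x)+\alpha h-\gamma s$.

\begin{claim}\label{cl:normal}
We have $\alpha>0$. After scaling $f$ so that $\alpha=1$, we have $|f_p|\le\theta$, $|f(\pi x)|\le\theta$ for all $x\in P$, and $-\theta\le\gamma<2/\theta$.
\end{claim}
\begin{cpf}
Let $\varepsilon:=\alpha\eta-\gamma\sigma$. From $f(x(\eta,\sigma))>0$ and $f(\bar x)\le0$ we get $\varepsilon>|f(\bar x)|$. The integer point $x^0$ gives $f(\pi x^0)-\gamma\le0$, so $-\gamma\le L\varepsilon$ by \eqref{eq:norm}. Therefore $\varepsilon\le\alpha\eta+L\sigma\varepsilon\le\alpha\eta+\varepsilon/2$, that is, $0<\varepsilon\le2\alpha\eta$. Hence $\alpha>0$. For $\alpha=1$ we get $L\varepsilon\le\theta$, which with \eqref{eq:norm} gives all bounds but the last. The last one follows from $\varepsilon>0$, since $\eta/\sigma=2/\theta$.
\end{cpf}

\begin{claim}\label{cl:basis}
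The space $W$ contains the vector $v:=(0,0,1,-f_p,0)$ and a vector of the form $v'=(0,y',0,q',1)$.
\end{claim}
\begin{cpf}
On $D_1\cup D_2$ we have $h\ge1$ and $-1\le s\le0$, so $f\ge1-2\theta>0$ by Claim~\ref{cl:normal}. Thus $W$ avoids $D_1$ and $D_2$. By Lemma~\ref{lem:block}, every vector of $W$ has $z=0$.

Consider a vector of $W$ with $s=0$. It has $y=0$, since otherwise a multiple of it has $y=\frac12$ and can be moved into $D_2$ by adding an integer vector. As $f$ is invariant under $W$, the vector also satisfies $f_pp+q=0$. It follows that the linear map $W\to\R^2$ given by the coordinates $(p,s)$ is injective. Since $\dim W\ge2$, it is bijective. The preimages of $(1,0)$ and $(0,1)$ are the required vectors.
\end{cpf}

Let $\tau:=|f_p|\le\theta$, and consider the vectors $\tau v'+(j+\frac12)v\in W$ for $j\in\Z$. They all have $z=0$, $p\in\frac12+\Z$ and $s=\tau$. If $\tau>0$, their $q$-coordinates form a coset of $\tau\Z$. If $\tau=0$, their $q$-coordinates are zero. In both cases one of these vectors has $-\tau\le q\le0$. Adding integers to its coordinates $z$, $y$ and $p$, we obtain a point $x\in D_3\cap(\Z^{k+2}+W)$ with $s=\tau$. By Claim~\ref{cl:normal},
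$$
f(x)\ge-\theta+3-\gamma\tau\ge-\theta+3-2>0.
$$
This contradicts the choice of $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We prove the stronger statement that
\begin{equation}\label{eq:strong}
\text{no polyhedron $R$ satisfies }\ \cP_k(P)\subseteq R\subseteq\cH_k^+(P).
\end{equation}
Suppose that $R$ is such a polyhedron. The set $\{(\eta,\sigma)\mid x(\eta,\sigma)\in R\}$ is defined by finitely many inequalities $a\eta+b\sigma\le c$. By Lemma~\ref{lem:inner}, each of them holds at $(\eta,L\eta^2)$ for all small $\eta>0$. Hence either $c>0$, or $c=0$ and $a\le0$. In both cases the inequality holds at $(\eta,0)$ for all small $\eta>0$. So $x(\eta,0)\in R$ for some $\eta>0$. This contradicts Lemma~\ref{lem:outer} with $m>1/\eta$.
\end{proof}

\section{Closures of packing polytopes}
\label{sec:packing}

Slack variables turn any rational polytope into a face of a packing polytope. We show that our inner and outer bounds survive this step.

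\begin{lemma}\label{lem:lift}
Let $P\subseteq\R^n$ be a nonempty rational polytope. There are a rational packing polytope $\hat P=\{y\in\R^m_+\mid Ay\le b\}$, with all entries of $A$ positive, and an injective rational affine map $\varphi:\R^n\to\R^m$ such that, for every $k$,
$$
\cP_k(P)\subseteq\varphi^{-1}(\cP_k(\hat P))\subseteq\varphi^{-1}(\cH_k(\hat P))\subseteq\cH^+_k(P).
$$
\end{lemma}
\begin{proof}
Write $P=\{x\mid Bx\le d\}$ with $B\in\Z^{m\times n}$ and $d\in\Z^m$. After adding redundant lower bounds, we may assume that the first $n$ rows of $B$ form $-I$. Let $\varphi(x):=d-Bx$ and $\psi_0(y):=(d_i-y_i)_{i\in[n]}$. Both maps send integer points to integer points, and $\psi_0\circ\varphi$ is the identity.

As $P$ is nonempty and bounded, $Bx\le0$ implies $x=0$. By linear programming duality, the left kernel of $B$ contains a positive vector. It is therefore spanned by positive integer vectors. Take these as the rows of $A$, and let $b:=Ad$. Then $\varphi(\R^n)=\{y\mid Ay=b\}$, and $b\ge0$ because $\varphi(P)\subseteq\R^m_+$. The function $g(y):=\one^\transp(b-Ay)$ vanishes on $\varphi(\R^n)$ and is nonnegative on $\hat P$. Its zero set in $\hat P$ is $\varphi(P)$.

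For the first inclusion, let $\hat W\subseteq\R^m$ be a rational subspace of codimension at most $k$. Then $W:=\{v\mid Bv\in\hat W\}$ is rational and has codimension at most $k$. The map $\varphi$ sends $P+W$ into $\hat P+\hat W$, and hence $(P+W)_I$ into $(\hat P+\hat W)_I$. The second inclusion is clear.

For the third, let $Q=\{x\mid Tx\le t\}$ be a wide $k$-relaxation of $P$. Take $v\in\Z^n$ with $Tv<0$, and let $\psi(y):=\psi_0(y)+g(y)v$. The vertices of $\hat P$ with $g=0$ are mapped into $P$. After replacing $v$ by a large integer multiple, the other vertices are mapped into $Q$. So $\psi^{-1}(Q)$ is a $k$-relaxation of $\hat P$. Since $\psi$ preserves integrality, it maps the integer hull of this relaxation into $Q_I$. Thus $\varphi(x)\in\cH_k(\hat P)$ implies $x=\psi(\varphi(x))\in Q_I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:packing}]
Apply Lemma~\ref{lem:lift} to the polytope $P$ of Section~\ref{sec:main}. If a polyhedron lay between $\cP_k(\hat P)$ and $\cH_k(\hat P)$, its preimage under $\varphi$ would contradict \eqref{eq:strong}.
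\end{proof}

\section{Sections of the closures for large $k$}
\label{sec:universal}

The proof of Theorem~\ref{th:universal} has three steps. First we build a polytope $R$ whose avoiding subspaces of small codimension are prescribed. Next we realize $\bigcap_W(M+W)$ as a section of a closure, where $W$ ranges over these subspaces and $M$ is any integral polytope. Finally we choose the subspaces to encode the solutions of a Diophantine system.

\subsection{Prescribing the avoiding subspaces}

A \emph{condition} in $\Z^m$ is a set of the form $\{w\in\Z^m\cap V^\perp\mid w_i=1\}$, where $V$ is a rational subspace and $i\in[m]$. A subspace $W$ \emph{fulfills} a condition $E$ if $W^\perp\cap E\ne\emptyset$.

\begin{lemma}\label{lem:gadget}
For every condition $E\subseteq\Z^m$ there is a rational polytope $G\subseteq\R^m$ such that
\begin{enumerate}[\upshape(a)]
\item $\frac13\le w^\transp y\le\frac23$ for all $w\in E$ and $y\in G$;
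\item every rational subspace that avoids $G$ fulfills $E$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Pi$ be the parallelepiped spanned by a basis of $V$ made of integer vectors. Let $J:=\{te^i\mid\frac13\le t\le\frac23\}$ and $G:=J+\Pi$. Then (a) is immediate.

Suppose that a rational subspace $W$ avoids $G$. Since $V\subseteq\Pi+\Z^m$, the subspace $W+V$ avoids $J$. Let $U:=\Z^m\cap(W+V)^\perp$. By lattice duality, $\Z^m+W+V$ is the set of all $y$ such that $w^\transp y\in\Z$ for every $w\in U$. Write $\{w_i\mid w\in U\}=\delta\Z$ with $\delta\in\N$. Then $\delta t\notin\Z$ for all $t\in[\frac13,\frac23]$. This rules out $\delta=0$, and the choice $t=\lfloor\delta/2\rfloor/\delta$ rules out $\delta\ge2$. So $\delta=1$, which proves (b).
\end{proof}

A \emph{simplex cylinder over $W$} is a rational polyhedron $\{x\mid Tx\le d\}$ in which $T$ has $1+\codim W$ rows, $\ker T=W$, and $\one^\transp T=0$. If it contains no integer point, then $W$ avoids it.

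\begin{lemma}\label{lem:combine}
Let $E_1,\dots,E_N$ be conditions in $\Z^m$, and let $r\ge2N\ge4$. There is a rational polytope $R\subseteq\R^r\times\R^m$ that contains a cube of side $\frac23$ and has the following properties.
\begin{enumerate}[\upshape(a)]
\item Every rational subspace that avoids $R$ has the form $\{0\}\times W$, where $W$ fulfills $E_1,\dots,E_N$.
\item If a rational subspace $W\subseteq\R^m$ of codimension $2$ fulfills $E_1,\dots,E_N$, then $R$ lies in a simplex cylinder over $\{0\}\times W$ that contains no integer point.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G_i$ be the polytope that Lemma~\ref{lem:gadget} assigns to $E_i$, let $z^i:=\one-e^{2i-1}-e^{2i}\in\Z^r$, and define
$$
R:=\conv\Big((\Delta_r\times[0,1]^m)\cup\bigcup_{i\in[N]}(\{z^i\}\times G_i)\Big).
$$
Since $r\ge4$, the simplex $\Delta_r$ contains $[\frac1{4r},\frac1{4r}+\frac23]^r$, so $R$ contains the required cube. Property (a) follows from Lemmas~\ref{lem:block} and~\ref{lem:gadget}.

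To prove (b), choose $w^i\in W^\perp\cap E_i$ for each $i$. Let $c^1,c^2$ be a rational basis of $W^\perp$ and let $c^3:=-c^1-c^2$. Scale the basis so that $(c^l)^\transp y\le\frac14$ for all $l\in[3]$ and $(z,y)\in R$. Put $\kappa:=4r^2$. For rational $\varepsilon\ge0$, let $\Sigma_\varepsilon$ be defined by the $r+3$ inequalities
\begin{align}
\zeta(z)&\ge\tfrac14+(c^l)^\transp y&&\forall l\in[3],\label{s1}\\
z_j&\ge\tfrac1{4r}&&\forall j\in\{2N+1,\dots,r\},\label{s2}\\
\kappa z_{2i-1}-z_{2i}&\ge\varepsilon\big((w^i)^\transp y-\tfrac23\big)&&\forall i\in[N],\label{s3}\\
\kappa z_{2i}-z_{2i-1}&\ge\varepsilon\big(\tfrac13-(w^i)^\transp y\big)&&\forall i\in[N].\label{s4}
\end{align}
The polytope $R$ satisfies \eqref{s1} and \eqref{s2}. For given $i$, the left-hand sides of \eqref{s3} and \eqref{s4} are positive on $\Delta_r$ and at $z^{i'}$ for $i'\neq i$. On $\{z^i\}\times G_i$ they vanish, while the right-hand sides are nonpositive by Lemma~\ref{lem:gadget}(a). Hence $R\subseteq\Sigma_\varepsilon$ for small $\varepsilon$.

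All sets $\Sigma_\varepsilon$ are invariant under $\{0\}\times W$. We pass to the quotient by this subspace, which has dimension $r+2$ and in which the integer points form a lattice. On $\Sigma_0$, inequalities \eqref{s3} and \eqref{s4} imply that $z_{2i-1}$ and $z_{2i}$ are both zero or both positive. The average of the inequalities \eqref{s1} is $\zeta(z)\ge\frac14$. So $z$ is bounded on $\Sigma_0$, and then by \eqref{s1} so are the three numbers $(c^l)^\transp y$. Thus $\Sigma_0$ is a polytope in the quotient.

For small $\varepsilon$, the image of $\Sigma_\varepsilon$ lies in any prescribed neighborhood of this polytope. Indeed, take points of these images with $\varepsilon\to0$. They cannot be unbounded, since after normalization they would yield a nonzero recession direction of the polytope, and all their limit points lie in the polytope. We may therefore fix $\varepsilon>0$ such that $R\subseteq\Sigma_\varepsilon$, the set $\Sigma_\varepsilon$ is bounded in the quotient, and every integer point of $\Sigma_\varepsilon$ belongs to $\Sigma_0$.

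Suppose that $(z,y)$ is such an integer point. Since $\zeta(z)>0$, some coordinate of $z$ is nonpositive. By the description of $\Sigma_0$ above, $z_{2i-1}=z_{2i}=0$ for some $i\in[N]$. Then \eqref{s3} and \eqref{s4} give $\frac13\le(w^i)^\transp y\le\frac23$, which is impossible. So $\Sigma_\varepsilon$ has no integer point.

In the quotient, $\Sigma_\varepsilon$ is a polytope of dimension $r+2$ defined by $r+3$ inequalities, hence a simplex. Its rows can be scaled by positive rationals so that they sum to zero, as required.
\end{proof}

\subsection{From avoiding subspaces to cuts}

\begin{lemma}\label{lem:section}
Let $R\subseteq\R^n$ be a rational polytope that contains a cube of side $\frac23$. Let $\mathcal W$ be the family of rational subspaces of codimension at most $k-2$ that avoid $R$. Assume that, for every $W\in\mathcal W$, the polytope $R$ lies in a simplex cylinder over $W$ with no integer point. Let $M\subseteq\R^n$ be a nonempty integral polytope, let
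$$
M^*:=\bigcap_{W\in\mathcal W}(M+W),
$$
and let $\Omega$ be a bounded subset of $M^*$. Put $\iota(x):=(0,\frac12,\frac x2)$. Then there is a nonempty rational polytope $P\subseteq\R^{2+n}$ such that
$$
\Omega\subseteq\iota^{-1}(\cP_k(P))\qquad\text{and}\qquad\iota^{-1}(\cH_k^+(P))\subseteq M^*.
$$
\end{lemma}
\begin{proof}
We write the points of $\R^{2+n}$ as $(a,b,x)$. Let
$$
D:=\big(\{(1,0)\}\times R\big)\cup\big(\{(\tfrac32,0)\}\times\tfrac32R\big)\cup\big([\tfrac18,\tfrac98]\times\{\tfrac14\}\times[0,1]^n\big).
$$
Let $\Gamma$ be an integral cube centered at the origin, whose size is fixed below, and define
$$
P:=\conv\Big(\{(0,0,0)\}\cup(\{(0,1)\}\times M)\cup(\{(-1,1)\}\times\Gamma)\cup D\Big).
$$
The first three sets in this union are contained in $P_I$.

\begin{claim}
If $\Gamma$ is large enough, then $\iota(x)\in\cP_k(P)$ for every $x\in\Omega$.
\end{claim}
\begin{cpf}
Let $W'\subseteq\R^{2+n}$ be a rational subspace of codimension at most $k$. Suppose first that $W'$ avoids $D$. Then $b=0$ on $W'$, since a vector with $b=\frac14$ can be moved into the third part of $D$ by an integer translation. Likewise $a=0$ on $W'$, since $\frac32R$ contains a cube of side $1$. So $W'=\{(0,0)\}\times W$ with $\codim W\le k-2$. The first part of $D$ shows that $W$ avoids $R$. Hence $W\in\mathcal W$ and $x\in M+W$. It follows that $\iota(x)$, the midpoint of $(0,0,0)$ and $(0,1,x)$, lies in $P_I+W'\subseteq(P+W')_I$.

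Suppose now that $W'$ does not avoid $D$. By Lemma~\ref{lem:cylinder}, the set $(P+W')_I$ contains a point $(a,b,x')\in D$. This point has $a\ge\frac18$, $b\ge0$ and $a+b<2$. Pick $x^M\in M$ and let $x'':=(2x-x'-(2-a-b)x^M)/a$. Then
$$
\iota(x)=\tfrac14(a,b,x')+\tfrac a4(-1,1,x'')+\tfrac{2-a-b}4(0,1,x^M)+\tfrac{1+b}4(0,0,0)
$$
is a convex combination. The norm of $x''$ is bounded in terms of $\Omega$, $D$ and $M$ alone. We choose $\Gamma$ to contain all these points $x''$, and then $\iota(x)\in(P+W')_I$.
\end{cpf}

\begin{claim}\label{cl:cut}
Let $W\in\mathcal W$, let $c\in W^\perp$ be rational, and let $\delta:=\max\{c^\transp x\mid x\in M\}$. If $\iota(x)\in\cH_k^+(P)$, then $c^\transp x\le\delta$.
\end{claim}
\begin{cpf}
Let $\{x\mid Tx\le d\}\supseteq R$ be a simplex cylinder over $W$ with no integer point. We take a large integer $K$, and then an integer $K'$ that is large in terms of $K$. Let $Q$ be defined by the at most $k$ inequalities
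\begin{align}
Tx&\le ad+Kb\one,\label{t1}\\
c^\transp x&\le\delta+K'(1-\tfrac35a-b).\label{t2}
\end{align}
The sets generating $P$ have $b\ge0$, and those with $b=0$ satisfy $Tx\le ad$. They also have $1-\frac35a-b>0$, except for $\{(0,1)\}\times M$, on which this quantity is zero and $c^\transp x\le\delta$. Thus $P\subseteq Q$. The direction $(-1,\frac12,0)$ shows that $Q$ is wide.

Let $(a,b,x)$ be an integer point of $Q$ with $a\ge0$. Summing the rows of \eqref{t1} eliminates $x$ and gives $b\ge-a/100$, as $K$ is large. The rows of $T$ span $W^\perp$ and sum to zero, so $-c$ is a nonnegative combination of them. Hence \eqref{t1} gives $-c^\transp x\le K''(a+|b|)$ for a constant $K''$ that depends neither on $K'$ nor on the point. As $K'$ is large, \eqref{t2} now gives
$$
\tfrac35a+b\le1+\tfrac1{100}(1+a+|b|).
$$
If $b<0$, then $a\ge100|b|$ and this inequality fails. If $b\ge0$, it leaves only the pairs $(a,b)=(0,0),(0,1),(1,0)$. The last pair is impossible, since \eqref{t1} then reads $Tx\le d$.

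Therefore $a\le0$ is valid for $Q_I$, and the face $a=0$ of $Q_I$ is the convex hull of integer points with $b\in\{0,1\}$. For $b=1$ we have $c^\transp x\le\delta$ by \eqref{t2}. For $b=0$ we have $Tx\le0$, so $Tx=0$ and $c^\transp x=0$. Thus $c^\transp x\le\delta b$ holds on this face, and the claim follows.
\end{cpf}

The inequalities in Claim~\ref{cl:cut} define the rational polyhedra $M+W$, so $\iota^{-1}(\cH_k^+(P))\subseteq M^*$.
\end{proof}

\subsection{Encoding a list of inequalities}

We use Matiyasevich's nine unknowns theorem.

\begin{lemma}[{\cite{Jon}; see also \cite[Theorem 1.1(i)]{Sun}}]\label{lem:nine}
For every recursively enumerable set $H\subseteq\N$ there is a polynomial $F$ with integer coefficients such that, for all $a\in\N$, we have $a\in H$ if and only if $F(a,t)=0$ for some $t\in\N^9$.
\end{lemma}

The same holds for subsets of $\N^2$, because the polynomial $(a_1+a_2)^2+a_1$ is injective on $\N^2$.

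\begin{proof}[Proof of Theorem~\ref{th:universal}]
An algorithm can list the $k$-relaxations of a rational polytope $P$, as well as the polyhedra $P+W$ in the definition of $\cP_k(P)$. The integer hull of a rational polyhedron can be computed (see \cite{Sch86}). Both closures are contained in $P$. Hence each of (ii) and (iii) implies (i).

Now assume (i). For $g=(g_0,\dots,g_\nu)$ and $x\in\R^\nu$, write $g(x):=g_0+\sum_{i=1}^\nu g_ix_i$. There is a recursively enumerable set $\mathcal S\subseteq\Z^{\nu+1}$ with $C=\{x\mid g(x)\le0\ \forall g\in\mathcal S\}$. Since $C$ is bounded, there is a positive integer $\rho$ such that
\begin{equation}\label{eq:rho}
|g(x)|\le\rho\|g\|_\infty\qquad\forall x\in C,\ g\in\Z^{\nu+1}.
\end{equation}

To keep $k$ independent of $\nu$, we encode $g$ by the digits of one number. Let $t=(t_1,\dots,t_{11})$, and define the polynomials
$$
\beta:=t_2^2+1,\qquad F_1(t,g):=t_1-\sum_{i=0}^\nu(g_i+\beta)(3\beta)^i.
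$$
Call $(t_1,t_2)\in\N^2$ a \emph{code} if $F_1(t,g)=0$ for some $g\in\mathcal S$ with $\|g\|_\infty\le\beta$. The set of codes is recursively enumerable. By Lemma~\ref{lem:nine}, there is an integer polynomial $F_2(t)$ such that $(t_1,t_2)\in\N^2$ is a code if and only if it extends to a zero $t\in\N^{11}$ of $F_2$.

By a \emph{solution} we mean any $(t,g)\in\Z^{11}\times\Z^{\nu+1}$ with $F_1(t,g)=F_2(t)=0$. A solution need not have $g\in\mathcal S$, since $t$ may have negative entries and $g$ may be too large. We neutralize such solutions with the finite set of polynomials
$$
\mathcal F:=\{0\}\cup\{2\rho(\pm g_i-\beta)\mid 0\le i\le\nu\}\cup\{-2\rho\beta t_j\mid j\in[11]\}.
$$

\begin{claim}\label{cl:C}
A point $x\in\R^\nu$ belongs to $C$ if and only if every solution $(t,g)$ satisfies
\begin{equation}\label{eq:between}
\min_{f\in\mathcal F}f(t,g)\le g(x)\le\max_{f\in\mathcal F}f(t,g).
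\end{equation}
\end{claim}
\begin{cpf}
Every $g\in\mathcal S$ is part of a solution with $t\ge0$ and $\|g\|_\infty\le\beta$. For this solution the maximum in \eqref{eq:between} is $0$. Hence the inequalities \eqref{eq:between} imply $x\in C$.

Conversely, let $x\in C$ and let $(t,g)$ be a solution. The minimum is at most $-2\rho(\|g\|_\infty+\beta)$, so the left inequality follows from \eqref{eq:rho}. For the right inequality we distinguish three cases.

If $\|g\|_\infty\ge2\beta$, the maximum is at least $2\rho(\|g\|_\infty-\beta)\ge\rho\|g\|_\infty$. If $\|g\|_\infty<2\beta$ and some $t_j$ is negative, the maximum is at least $2\rho\beta>\rho\|g\|_\infty$. In both cases \eqref{eq:rho} applies. Otherwise $\|g\|_\infty<2\beta$ and $t\ge0$. Then $(t_1,t_2)$ is a code, so $F_1(t,\bar g)=0$ for some $\bar g\in\mathcal S$ with $\|\bar g\|_\infty\le\beta$. We get $\sum_i(g_i-\bar g_i)(3\beta)^i=0$ with $|g_i-\bar g_i|<3\beta$ for all $i$. This forces $g=\bar g$, and so $g(x)\le0$.
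\end{cpf}

Let $\omega$ be an upper bound on the degrees of $F_1$, $F_2$ and the members of $\mathcal F$. We index the coordinates of a space $\R^\ell$ by the monomials $t^\alpha$ and $g_it^\alpha$, where $|\alpha|\le\omega$ and $0\le i\le\nu$. In particular, $X_1$ denotes the coordinate of $X\in\R^\ell$ at the constant monomial. For a linear combination $f$ of these monomials, let $\langle f\rangle\in\R^\ell$ be its coefficient vector. Let $X(t,g)$ be the vector of values of the monomials, so that $\langle f\rangle^\transp X(t,g)=f(t,g)$. Consider the following $14$ conditions in $\Z^\ell\times\Z^\ell$:
\begin{align*}
E_1&:=\{(X,0)\mid X_1=1\},\qquad\qquad E_2:=\{(0,Y)\mid Y_1=1\},\\
E_3&:=\{(X,X)\mid X_1=1,\ \ \langle F_1\rangle^\transp X=\langle F_2\rangle^\transp X=0\},\\
E_{3+j}&:=\{(X,Y)\mid X_1=1,\ \ X_{t_j\mu}=Y_\mu\text{ whenever $\mu$ and $t_j\mu$ are indices}\}\qquad\forall j\in[11].
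\end{align*}

\begin{claim}\label{cl:W}
The rational subspaces of codimension at most $2$ that fulfill $E_1,\dots,E_{14}$ are exactly the subspaces $X^\perp\times X^\perp$, where $X=X(t,g)$ for a solution $(t,g)$.
\end{claim}
\begin{cpf}
If $X=X(t,g)$ for a solution, then the vectors $(X,0)$, $(0,X)$, $(X,X)$ and $(X,t_jX)$ show that $X^\perp\times X^\perp$ fulfills all conditions.

Conversely, let $W$ have codimension at most $2$ and fulfill the conditions. By $E_1$ and $E_2$, the space $W^\perp$ is spanned by integer vectors $(X,0)$ and $(0,Y)$ with $X_1=Y_1=1$. So any integer vector of $W^\perp$ whose first half has constant coordinate $1$ is of the form $(X,\lambda Y)$ with $\lambda\in\Z$. Condition $E_3$ gives $Y=X$ and $\langle F_1\rangle^\transp X=\langle F_2\rangle^\transp X=0$. Condition $E_{3+j}$ gives an integer $\bar t_j$ with $X_{t_j\mu}=\bar t_jX_\mu$ whenever $\mu$ and $t_j\mu$ are indices. Put $\bar g_i:=X_{g_i}$. By induction on the degree, $X=X(\bar t,\bar g)$, and so $(\bar t,\bar g)$ is a solution.
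\end{cpf}

Apply Lemma~\ref{lem:combine} to these conditions with $r:=k-4\ge28$. We obtain a polytope $R\subseteq\R^r\times\R^\ell\times\R^\ell$. By that lemma and Claim~\ref{cl:W}, the polytope $R$ satisfies the assumptions of Lemma~\ref{lem:section}, and $\mathcal W$ consists of the subspaces
$$
W_{t,g}:=\{0\}\times X(t,g)^\perp\times X(t,g)^\perp,\qquad(t,g)\text{ a solution}.
$$
Define an integral polytope $M$ and an injective rational affine map $\xi$ on $\R^\nu$ by
$$
M:=\conv\{(0,\langle f\rangle,0)\mid f\in\mathcal F\},\qquad
\xi(x):=\Big(0,\ \langle g_0\rangle+\sum_{i=1}^\nu x_i\langle g_i\rangle,\ 0\Big).
$$
Then $\xi(x)\in M+W_{t,g}$ is equivalent to \eqref{eq:between}. By Claim~\ref{cl:C}, we have $\xi^{-1}(M^*)=C$.

Apply Lemma~\ref{lem:section} with $\Omega:=\xi(C)$, and then apply Lemma~\ref{lem:lift} to the resulting polytope. This yields a rational packing polytope $\hat P$ and an injective rational affine map $\Phi:=\varphi\circ\iota\circ\xi$ with
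$$
C\subseteq\Phi^{-1}(\cP_k(\hat P))\subseteq\Phi^{-1}(\cH_k(\hat P))\subseteq\xi^{-1}(M^*)=C.
$$
This proves (ii), (iii) and the last statement of the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:undecidable}]
Let $H$ be a recursively enumerable set of positive integers that is not decidable, and let
$$
C:=\{x\in[0,1]^2\mid 1-2jx_1+(j^2-1)x_2\ge0\ \ \forall j\in H\}.
$$
For a positive integer $i$, the left-hand side takes the value $((i-j)^2-1)/i^2$ at the point $(1/i,1/i^2)$. So this point belongs to $C$ if and only if $i\notin H$, and membership of rational points in $C$ is undecidable. A semialgebraic set meets the parabola $x_2=x_1^2$ in finitely many points and arcs. Since $H$ is neither finite nor cofinite, $C$ is not semialgebraic. Decidability and semialgebraicity are both inherited by preimages under rational affine maps. Hence the packing polytope that Theorem~\ref{th:universal} provides for $C$ has the stated properties.
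\end{proof}

\end{document}
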